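# Minimax sample sizes for two-sample tests based on the shrinkage scores of sparse Gaussian functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based tests for sparse functional data replace the measurements of each subject by $K$ shrinkage scores. We ask how many subjects the best test based on these scores and the visit counts needs in order to detect every mean difference of $L^2$ size $\rho$ and Sobolev smoothness $s$. We assume Gaussian data, independent random visit times with a smooth positive density, a known control mean, and a known smooth covariance whose first $K$ eigenfunctions form an extended Chebyshev system. Let $m$ be the smallest positive number of visits that a subject can have. We prove that the scores achieve the order $\rho^{-2-1/(2s)}$ of the raw data if and only if $K\ge 2m$. When $K=1$ or $m\ge\binom K2+2$, we prove matching upper and lower bounds of order $\rho^{-\min\{4,\,2+(2b+1)/(2s)\}}$, with an explicit $b=b(K,m)$. In this range the order is $\rho^{-4}$ for $s\le2$, and a comparison of second moments attains it. If also $K\ge2$, deleting visits at random lowers the exponent. The exact exponent for the remaining pairs $(K,m)$ is left open.

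## 1 Introduction

Clinical trials often record an outcome a few times per subject, at irregular times. A convenient way to compare two arms is to predict a few principal component scores for each subject, as in Yao et al. (2005), and apply a standard test to these *shrinkage scores*. Pomann et al. (2016) compare the distributions of the scores, and Wang (2021) compares their means with Hotelling's $T^2$. Koner and Luo (2023a) build a power and sample size calculation for Wang's test. They emphasize that a mean difference makes the covariances of the scores unequal, and they report that missed visits have little effect on power.

It is known that a comparison of score means can miss a real effect (Koner and Luo 2023b; Lu et al. 2026). The behaviour of the scores as the design becomes dense is studied by Gajardo et al. (2021). For tests that use the raw measurements, the optimal separation rate over a Sobolev ball of order $s$ is $n^{-2s/(4s+1)}$. See Ingster and Sapatinas (2009) for regression, Mostafaiy and Dawood (2026) for sparse functional data, and Patilea and Saidi (2026) for related work. These results do not say whether a better statistic could recover the lost power, or whether the information is gone once the scores have been computed. We know of no earlier minimax analysis of that question.

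This article bounds the performance of all tests that see only the scores and the visit counts. We work in a Gaussian model with known nuisance parameters, under the smoothness and Chebyshev conditions of Section 2. There are three results.

First, the inequality of the score covariances is itself a signal. It yields a test that detects all smooth differences of size $\rho$ with $O(\rho^{-4})$ subjects, even when $K=1$. Second, we find the exact order of the minimum sample size when there is one score, or when every observed subject has at least $\binom K2+2$ visits. For twice differentiable effects it is $\rho^{-4}$, against $\rho^{-9/4}$ for the raw data. Third, the order of the raw data is retained exactly when a positive fraction of subjects have between one and $K/2$ visits.

Several tools are classical. These are the random-sign lower bound (Ingster and Suslina 2003), the $n^{-1/4}$ rate of tests based on sums of squares (Baraud 2002), and the determination of an atomic measure by its Chebyshev moments (Karlin and Studden 1966). One branch of our rate has the form familiar from mildly ill-posed inverse problems (Ingster et al. 2012). The new work is to show that passing to shrinkage scores creates such a problem and to compute its degree of ill-posedness.

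Section 2 sets up the model and gives the second-moment test. Section 3 states the sample size theorems, Section 4 gives examples, and Section 5 discusses their limits. All proofs are in the Supplementary material.

## 2 Score-based testing framework

There are $n$ independent subjects in each of two groups. Subject $i$ of group $g$ provides

$$Y_{ij,g}=X_{i,g}(T_{ij,g})+\epsilon_{ij,g},\qquad j=1,\dots,N_{i,g}.$$

Here $X_{i,g}$ is a Gaussian process on $[0,1]$ with mean $\mu_g$ and covariance $\Sigma$. The errors are independent $N(0,\tau^2)$ variables. The visit times are independent with density $f$. The visit counts are copies of a bounded random variable $N$ that is not identically zero. Processes, errors, times and counts are mutually independent. Put

$$\eta=\mu_1-\mu_2,\qquad m=\min\{j\ge1:\mathbb P(N=j)>0\}.$$

Let $(\lambda_1,\psi_1),\dots,(\lambda_K,\psi_K)$ be the leading eigenpairs of $\Sigma$, with $K$ fixed. We make two assumptions.

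**(A1)** The functions $\Sigma$ and $f$ are infinitely differentiable, $f>0$ on $[0,1]$, $\tau^2>0$ and $\lambda_K>0$.

**(A2)** Every nonzero linear combination of $\psi_1,\dots,\psi_K$ has at most $K-1$ zeros in $[0,1]$, counted with multiplicity.

Assumption (A2) says that the eigenfunctions form an extended Chebyshev system. For $K=1$ it says that $\psi_1$ does not vanish. For $K=2$ it holds if $\psi_1>0$ and $\psi_2/\psi_1$ has a nonvanishing derivative. It holds for every $K$ when $X_{i,g}-\mu_g$ is a polynomial of degree $K-1$ whose coefficients have a nonsingular covariance matrix.

As in the finite-sample analysis of Koner and Luo (2023a), the scores are computed from known components and centred at the mean of one arm, $\mu_0=\mu_2$:

$$\widetilde{\boldsymbol\zeta}_{i,g}=\operatorname{diag}(\lambda_1,\dots,\lambda_K)\,\boldsymbol\Psi_{i,g}^\top\mathbf G_{i,g}^{-1}(\mathbf Y_{i,g}-\boldsymbol\mu_{0i,g}).\tag{1}$$

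The matrix $\boldsymbol\Psi_{i,g}$ and the vector $\boldsymbol\mu_{0i,g}$ hold the values of the eigenfunctions and of $\mu_0$ at the visit times. The matrix $\mathbf G_{i,g}$ is the covariance of $\mathbf Y_{i,g}$ given those times.

A *score-based test* is any test of $H_0:\eta=0$, possibly randomized, that depends on the data only through the pairs $(N_{i,g},\widetilde{\boldsymbol\zeta}_{i,g})$. It may use full knowledge of $\mu_0$, $\Sigma$, $\tau^2$ and the law of the design.

Fix an integer $s\ge1$ and numbers $0<\alpha<\gamma<1$. Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and let

$$\Theta_s(\rho)=\{\eta:\|\eta\|_{H^s[0,1]}\le1,\ \|\eta\|\ge\rho\}.$$

Define $n_K(\rho)$ as the smallest $n$ for which some score-based test of level $\alpha$ has power at least $\gamma$ throughout $\Theta_s(\rho)$. Define $n_{\rm raw}(\rho)$ in the same way for tests that see all times and responses. The symbol $\asymp$ means that the ratio of two quantities is bounded above and below by positive constants. Statements about sample sizes refer to $\rho\to0$ with everything else fixed.

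### 2.1 A test based on second moments

The mean $\mathbb E\widetilde{\boldsymbol\zeta}_{i,1}$ is a linear function of $\eta$ with values in $\mathbb R^K$. It therefore vanishes at some smooth $\eta\ne0$. At that alternative the central limit theorem shows that the power of Hotelling's test tends to $\alpha$. The covariances $\boldsymbol\Lambda_g=\operatorname{Cov}(\widetilde{\boldsymbol\zeta}_{i,g})$ reveal what the means miss.

**Proposition 1.** *Under (A1) and (A2), uniformly over $\eta\in L^2[0,1]$,*

$$\mathbb E|\widetilde{\boldsymbol\zeta}_{i,1}|^2-\mathbb E|\widetilde{\boldsymbol\zeta}_{i,2}|^2=|\mathbb E\widetilde{\boldsymbol\zeta}_{i,1}|^2+\operatorname{tr}(\boldsymbol\Lambda_1-\boldsymbol\Lambda_2)\asymp\|\eta\|^2.\tag{2}$$

*For a suitable constant $C_\alpha$, the test that rejects when*

$$n^{-1/2}\sum_{i=1}^n\big(|\widetilde{\boldsymbol\zeta}_{i,1}|^2-|\widetilde{\boldsymbol\zeta}_{i,2}|^2\big)>C_\alpha$$

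*has level $\alpha$. Its power on $\Theta_s(\rho)$ is at least $\gamma$ once $n\ge C\rho^{-4}$.*

This is an effect of sparse random sampling. With fully observed curves, a difference orthogonal to $\psi_1,\dots,\psi_K$ leaves the whole distribution of the first $K$ scores unchanged.

## 3 Minimum sample size of score-based tests

### 3.1 Exact order with few scores

Define

$$b(K,m)=\begin{cases}\infty,&K=1,\\ 2m-2,&K=2,\\ 2m-4,&K=3,\\[2pt] 2+\dfrac{2m-2-\binom K2}{K-2},&K\ge4.\end{cases}\tag{3}$$

**Theorem 2.** *Assume (A1) and (A2), and suppose that $K=1$ or $m\ge\binom K2+2$. Then, with $b=b(K,m)$,*

$$n_K(\rho)\asymp\rho^{-\min\left\{4,\ 2+\frac{2b+1}{2s}\right\}}.$$

In the range of the theorem $b\ge4$. The test of Proposition 1 therefore has the optimal order whenever $s\le2$, and for every $s$ when $K=1$. No distributional, kernel or likelihood ratio test applied to the scores improves its exponent in these cases. The exponent can be improved exactly when $s>(2b+1)/4$.

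The number $b$ measures how quickly the scores lose information about fine features. For a mean difference oscillating on the scale $h$, their Fisher information is at most of order $h^b$ times the squared norm of the difference.

Informally, two kinds of rare subjects carry this information. For $K=2$ and $3$, they are the subjects whose visits all fall in a window of length $h$. For $K\ge4$, they have one isolated visit, and their other visits fall in a window of length $h^{1/(K-2)}$. This accounts for the change of form in (3).

### 3.2 Number of scores needed to match the raw data

The next theorem holds for all $K$ and $m$. The order of $n_{\rm raw}$ is the known one quoted in Section 1, and is included for comparison.

**Theorem 3.** *Assume (A1) and (A2). Then $n_{\rm raw}(\rho)\asymp\rho^{-2-1/(2s)}$, and the following hold.*

*(i) If $K\ge2m$, then $n_K(\rho)\asymp n_{\rm raw}(\rho)$.*

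*(ii) If $K<2m$, then $n_K(\rho)\ge c\rho^{-\nu}n_{\rm raw}(\rho)$ for some $c,\nu>0$ and all small $\rho$.*

The threshold does not depend on the percentage of variation explained. The polynomial loss in (ii) occurs even when $\Sigma$ has rank $K$, so that the retained components explain all the variation.

### 3.3 Effect of missed visits

Suppose that each visit is deleted independently of the data and of the other visits, with a fixed probability in $(0,1)$. The resulting design is again of the form in Section 2, now with $m=1$. Theorems 2 and 3 give the following.

**Corollary 4.** *Assume (A1) and (A2), with $K\ge2$ and $m\ge\binom K2+2$. Deleting visits in this way before computing the scores lowers the exponent of $1/\rho$ in $n_K(\rho)$ from $\min\{4,\,2+(2b+1)/(2s)\}$ to $2+1/(2s)$.*

Deletion cannot add information to the raw data. It helps here because the scores of a subject with a single visit determine the time and value of that visit. The constant depends on the fraction of such subjects and can be very large, so the corollary is not advice to discard data.

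## 4 Examples

### 4.1 Random intercept

Let $\Sigma$ be constant and $K=1$. This is the compound symmetry case of Koner and Luo (2023a), with the diagonal term absorbed in $\tau^2$. Theorem 2 gives $n_1(\rho)\asymp\rho^{-4}$ for every smoothness and every bounded law of $N$.

Here one fixed direction already shows the loss. Take a bounded $\eta_0$ with $\int\eta_0f=0$, and let $\eta=n^{-\varrho/2}\eta_0$ with $\varrho>1/2$. Every score-based test of level $\alpha$ then has power at most $\alpha+o(1)$; see Section S3.2. Proposition 2 of Koner and Luo (2023a) asserts consistency for all $\eta_0\ne0$ and all $\varrho<1$. No score-based test in our sense has that property in this model.

### 4.2 Polynomial growth curves

Suppose that every subject has eight visits and that the random part of the trajectory is a polynomial of degree $K-1$ with nonsingular coefficient covariance. Table 1 gives the exponents obtained from Theorems 2 and 3.

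**Table 1.** Exponent of $1/\rho$ in the minimum sample size, with eight visits per subject.

| Data available | $b$ | $s=2$ | $s=4$ | $s=8$ |
|---|---|---|---|---|
| $K=1$ | $\infty$ | 4 | 4 | 4 |
| $K=2$ | 14 | 4 | 4 | 61/16 |
| $K=3$ | 12 | 4 | 4 | 57/16 |
| $K=4$ | 6 | 4 | 29/8 | 45/16 |
| $K\ge16$, or raw data | | 9/4 | 17/8 | 33/16 |

## 5 Conclusion and discussion

Under (A1) and (A2), the projection-based test can be made consistent against all smooth alternatives without adding any scores. In the range of Theorem 2 we have determined how much further a change of statistic can go. Reaching the order of the raw data requires $K\ge2m$, or the use of information beyond the scores and visit counts.

The results have three limits.

- For $K\ge2$ and $K/2<m\le\binom K2+1$, we prove a polynomial loss and the upper bound $O(\rho^{-4})$, but not the exact exponent.
- The components in (1) are known. Components estimated from the same sample contain further information about the raw data, and tests that use them are outside our definition.
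- The assumptions exclude fixed visit schedules. They also exclude the autoregressive covariance and the full-period sine and cosine covariance simulated by Koner and Luo (2023a).

---

# Supplementary material

Section S1 collects facts about Chebyshev systems. Section S2 bounds the information in the scores from above and below. Section S3 proves the results of the article. Assumptions (A1) and (A2) hold throughout.

## S1 Notation and preliminary facts

The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\rho$, $\eta$ or the scales $h,k,\delta,\varepsilon$.

Consider one subject of group 1 and drop its indices. Write $\psi=(\psi_1,\dots,\psi_K)^\top$ and $\boldsymbol\eta=(\eta(T_j))_{j\le N}$, and put

$$\mathbf a=\mathbf G^{-1}(\mathbf Y-\boldsymbol\mu_0),\qquad Z=\boldsymbol\Psi^\top\mathbf a=\sum_{j=1}^Na_j\psi(T_j),\qquad \mathbf V=\boldsymbol\Psi^\top\mathbf G^{-1}\boldsymbol\Psi.$$

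Observing the scores is equivalent to observing $Z$. Given the times, $\mathbf a\sim N(\mathbf G^{-1}\boldsymbol\eta,\mathbf G^{-1})$. The eigenvalues of $\mathbf G$ lie in $[\tau^2,C]$. With $\mathbb E_0$ denoting expectation under $H_0$, define

$$S_\eta=\mathbb E_0(\mathbf a^\top\boldsymbol\eta\mid N,Z).$$

Then $\mathbb E_0S_\eta^2$ is the Fisher information of $(N,Z)$ in the direction $\eta$.

Fix a large integer $r\ge s$. For integer $1/h$, let $\mathcal S_h$ be the space of functions that are polynomials of degree less than $r$ on each of $1/h$ equal cells of $[0,1]$. Its orthogonal projection satisfies $\|\eta-\Pi_h\eta\|\le Ch^s\|\eta\|_{H^s}$.

Put $d=K-1$ and $\ell=K-2$. We identify the function $P=\xi^\top\psi$ with $\xi\in\mathbb R^K$. Thus $dP$ and $\operatorname{vol}$ denote Lebesgue measure in $\xi$, and $\|\cdot\|_*$ is the norm of $L^2(dP)$. For times $\mathbf t=(t_1,\dots,t_N)$, write $\mathbf P=(P(t_j))_{j\le N}$.

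**Interpolation.** For any nodes $t_1,\dots,t_K$, with repetitions allowed, (A2) shows that the map from $P$ to its divided differences $(P[t_1,\dots,t_j])_{j\le K}$ is invertible. The map is continuous in the nodes. By compactness,

$$|\xi|\asymp\max_{j\le K}|P[t_1,\dots,t_j]|\quad\text{uniformly in the nodes.}\tag{S1}$$

Take distinct points $x_i$ with multiplicities $m_i$ summing to $K$. Newton's formula relates Hermite data to divided differences by a triangular matrix, so

$$\big|\det\{P\mapsto(P^{(j)}(x_i))_{i,\ j<m_i}\}\big|\asymp\prod_{i<i'}|x_i-x_{i'}|^{m_im_{i'}}.\tag{S2}$$

**Local scale.** Define

$$\Omega_P(t)=\max\big\{1,|P'(t)|,|P''(t)|^{1/2},\dots,|P^{(d)}(t)|^{1/d}\big\},$$

with $\Omega_P=1$ if $K=1$. By (S1), $|\xi|\le C\{|P(u)|+\Omega_P(u)^d\}$. If $|v-u|\le1/\Omega_P(u)$, Taylor's formula therefore gives, for each fixed $i\ge1$,

$$|P^{(i)}(v)|\le C\{1+|P(u)|\}\Omega_P(u)^i,\qquad |P(v)-P(u)|\le C+C|v-u||P(u)|.\tag{S3}$$

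**Sublevel sets.** Let $E_P=\{t:|P(t)|\le1\}$. For dyadic $\delta\le1$, let $E_P(\delta)$ be the part of $E_P$ where $1/\delta\le\Omega_P<2/\delta$. We claim that

$$|E_P(\delta)|\le C\delta.\tag{S4}$$

We use the standard sublevel estimate: if $|g^{(i)}|\ge L$ on an interval, with $i\ge1$, then $|g|\le1$ on a part of that interval of measure at most $C_iL^{-1/i}$ (see Carbery et al. 1999).

Assume $\delta<1$. By (S1) and smoothness, $[0,1]$ splits into a bounded number of intervals on each of which $|P^{(j)}|\ge c|\xi|$ for some $j\le d$. On such an interval consider the set where $|P|\le1$ and $|P^{(i)}|\ge\delta^{-i}$, for $1\le i\le d$.

If $i<j$, Rolle's theorem shows that the second condition defines a bounded number of intervals. The sublevel estimate gives $C\delta$ on each. If $i\ge j$ and the set is nonempty, then $|\xi|\ge c\delta^{-i}$. For $j\ge1$ the sublevel estimate of order $j$ gives $C\delta$. For $j=0$ we get $1\ge c\delta^{-i}$, so $\delta\ge c$. This proves (S4).

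By (S4), the scales $\varepsilon<c|E_P|$ account for at most half of $E_P$. Hence, for each fixed $j\ge0$,

$$|E_P|^{j+1}\le C\sum_{\varepsilon\ {\rm dyadic}}\varepsilon^j|E_P(\varepsilon)|.\tag{S5}$$

## S2 Information carried by the scores

In this section $N\ge1$ is fixed and expectations are conditional on it. Let $w$ be smooth on $[0,1]^N$. Let $\mathbf H(\mathbf t)$ be smooth and positive definite on a neighbourhood of the support of $w$. Define

$$U(\mathbf H,\mathbf p)=(\mathbf H\mathbf p)_1e^{-\mathbf p^\top\mathbf H\mathbf p/2},\qquad F_\eta(P)=\int\eta(t_1)\,U(\mathbf H(\mathbf t),\mathbf P)\,w(\mathbf t)\,d\mathbf t.\tag{S6}$$

For $\mathbf H=\mathbf G^{-1}$ and $w=\prod_jf(t_j)$, the function $\mathrm iNF_\eta$ is the term linear in $\eta$ of the characteristic function of $Z$.

### S2.1 Upper bounds

**Lemma S1.** *Suppose either that $K\ge2$, $N\ge\binom K2+2$ and $b=b(K,N)$, or that $K=1$ and $b$ is any positive number. If $r>b/2$, then for small $h$,*

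$$\|F_\eta\|_*^2\le Ch^b\|\eta\|^2\qquad(\eta\perp\mathcal S_h).$$

*In the first case, for any fixed $c>0$, the function $\Gamma(\mathbf t)=\int e^{-c|\mathbf P|^2}dP$ also satisfies*

$$\sup_u\mathbb E\{\Gamma(\mathbf T)\mid T_1=u\}<\infty.\tag{S7}$$

**Proof.** *Step 1: cancellation on cells.* Write $F_\eta(P)=\int\eta(u)k_P(u)\,du$ and $\phi(P)=\int_0^1e^{-cP(t)^2}dt$. Then $|k_P(u)|\le Ce^{-cP(u)^2}\phi(P)^{N-1}$.

Let $u_0$ minimize $\Omega_P$ on a closed cell. If $h\Omega_P(u_0)\ge1$, we use the bound just stated on that cell. Otherwise (S3) applies throughout the cell and gives $1+|P|\asymp1+|P(u_0)|$ there. Differentiating under the integral sign, and absorbing polynomial factors in the exponential, gives

$$|k_P^{(r)}|\le C\Omega_P(u_0)^re^{-cP(u_0)^2}\phi(P)^{N-1}$$

on the cell. Since $\eta\perp\mathcal S_h$, we may subtract the Taylor polynomial of degree $r-1$ from $k_P$. Adding over the cells yields

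$$|F_\eta(P)|\le C\phi(P)^{N-1}\int|\eta(u)|e^{-cP(u)^2}\min\{1,h\Omega_P(u)\}^r\,du.$$

Now use $\Omega_P\le L\Omega_{P/L}$ for $L\ge1$, together with

$$e^{-c|\mathbf P|^2}\le\sum_{L=1}^\infty e^{-c(L-1)^2}\,1\{\max_j|P(t_j)|\le L\}.\tag{S8}$$

Rescaling $P$ in each term gives $\|F_\eta\|_*\le C\|\Phi\|_*$, where

$$\Phi(P)=|E_P|^{N-1}\int_{E_P}|\eta|\min(1,h\Omega_P)^r.$$

If $K=1$, then $\Omega_P=1$ and $E_P$ is empty unless $|\xi|\le C$. So $\|\Phi\|_*\le Ch^r\|\eta\|$, which settles that case.

*Step 2: reduction to volumes.* Let $K\ge2$, and put $\Phi_\delta(P)=|E_P|^{N-1}\int_{E_P(\delta)}|\eta|$. It suffices to prove $\|\Phi_\delta\|_*^2\le C\delta^b\|\eta\|^2$, because

$$\sum_{\delta\ {\rm dyadic}}\min(1,2h/\delta)^r\delta^{b/2}\le Ch^{b/2}.$$

By the Cauchy–Schwarz inequality, (S4), (S5) and Fubini's theorem,

$$\|\Phi_\delta\|_*^2\le C\|\eta\|^2\,\sup_u\ \delta\sum_\varepsilon\varepsilon^{2N-3}\int_0^1v(t,u)\,dt,\tag{S9}$$

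where $v(t,u)=\operatorname{vol}\{P:t\in E_P(\varepsilon),\ u\in E_P(\delta)\}$.

Put $D=|t-u|$ and $A=2N-1-\binom K2$. For $K=2,3$ we have $b=A$. For $K\ge4$ we have

$$\ell b=A-1+2\ell=2N-3-\tbinom\ell2,\qquad b<A.\tag{S10}$$

Fix a large constant $C_0$.

*Step 3: the terms with $\varepsilon\le C_0\delta$.* Apply (S2) first with $K$ conditions at $u$, and then with $K-1$ conditions at $u$ and one at $t$. This gives

$$v(t,u)\le C\delta^{-\binom K2}\min(1,\delta/D)^{K-1}.\tag{S11}$$

For $K\ge3$ it follows that $\int v\,dt\le C\delta^{1-\binom K2}$. The same bound holds for $K=2$. Indeed, (S1) then gives $1/\delta\le\Omega_P(u)\le C/D$, so $v=0$ unless $D\le C\delta$. These terms contribute at most $C\delta^A\le C\delta^b$ to the supremum in (S9).

*Step 4: the terms with $\varepsilon>C_0\delta$.* Take $P$ in the set that defines $v(t,u)$. If $D\le\varepsilon/2$, then (S3) gives $\Omega_P(u)\le C/\varepsilon$, which is impossible for large $C_0$. Thus $D>\varepsilon/2$.

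Apply (S1) with the node $t$ repeated $d$ times, followed by $u$. Since $|P(u)|\le1$, this gives $|\xi|\le C\varepsilon^{-\ell}/D$. Taylor's formula at $t$ then gives $|P^{(i)}(u)|\le C(D/\varepsilon)^\ell D^{-i}$ for $1\le i\le d$. Hence

$$1/\delta\le\Omega_P(u)\le C(D/\varepsilon)^\ell/D.$$

For $K\le3$ the right side is at most $C/\varepsilon$, which is again impossible. For $K\ge4$ we obtain $\varepsilon\le CD(\delta/D)^{1/\ell}$.

Now (S2), with two conditions at $u$ and $\ell$ at $t$, gives $v\le C\delta^{-1}\varepsilon^{-\binom\ell2}D^{-2\ell}$. Summing over the permitted $\varepsilon$ and using (S10), these terms contribute at most

$$C\int_0^1\{D(\delta/D)^{1/\ell}\}^{\ell b}D^{-2\ell}\,dD=C\delta^b\int_0^1D^{A-1-b}\,dD\le C\delta^b.$$

This proves the first assertion.

*Step 5: proof of (S7).* By (S8) and rescaling, the conditional expectation is at most $C\int1\{u\in E_P\}|E_P|^{N-1}dP$. Apply (S5), and then the argument for (S11) with the roles of $t$ and $u$ exchanged. The result is at most

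$$C\sum_\varepsilon\varepsilon^{N-2-\binom K2}\int_0^1\min(1,\varepsilon/D)\,dD\le C\sum_\varepsilon\varepsilon^{N-1-\binom K2}\log(2/\varepsilon)<\infty.\qquad\square$$

Fisher information involves division by the null density of $Z$, which is small in the tails. The next proof handles this by a Gaussian tilt. By exchangeability of the visits,

$$(\mathbb E_0S_\eta^2)^{1/2}=N\sup\big\{\mathbb E_0[g(Z)a_1\eta(T_1)]:g\in C_c^\infty(\mathbb R^K),\ \mathbb E_0g(Z)^2\le1\big\}.\tag{S12}$$

**Lemma S2.** *Under the hypotheses of Lemma S1, $\mathbb E_0S_\eta^2\le Ch^b\|\eta\|^2$ for $\eta\perp\mathcal S_h$.*

**Proof.** We first show that for every $\mathbf t$ there is a $\mathbf t'$ with $\mathbf V(\mathbf t)\prec2\mathbf V(\mathbf t')$. If $\mathbf t$ has at least $K$ distinct entries, then $\mathbf V(\mathbf t)\succ0$ and we take $\mathbf t'=\mathbf t$.

Otherwise let $x_1,\dots,x_p$ be its distinct entries, with multiplicities $n_i$. Keep $\lceil n_i/2\rceil$ copies of each $x_i$ and move the other entries to new distinct points. The resulting $\mathbf t'$ has at least $(N+1)/2$ distinct entries. Since $N\ge2K-2$, it has at least $K$, so $\mathbf V(\mathbf t')\succ0$.

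Let $\mathbf p=(P(x_i))_i$ and $\boldsymbol\Sigma_x=(\Sigma(x_i,x_j))_{i,j}$. The matrix $\boldsymbol\Sigma_x$ is positive definite, by (A2) and $\lambda_K>0$. In the identity $\xi^\top\mathbf V\xi=\max_{\mathbf a}(2\mathbf a^\top\mathbf P-\mathbf a^\top\mathbf G\mathbf a)$, the maximizer gives equal weights to equal times. Giving weight zero to the moved entries, we obtain

$$\xi^\top\mathbf V(\mathbf t)\xi=\mathbf p^\top\mathbf M^{-1}\mathbf p,\qquad \xi^\top\mathbf V(\mathbf t')\xi\ge\mathbf p^\top\mathbf M'^{-1}\mathbf p,$$

where $\mathbf M=\boldsymbol\Sigma_x+\tau^2\operatorname{diag}(1/n_i)$ and $\mathbf M'=\boldsymbol\Sigma_x+\tau^2\operatorname{diag}(1/\lceil n_i/2\rceil)$. Since $\mathbf M'\prec2\mathbf M$, the required strict inequality holds when $\mathbf p\ne0$. When $\mathbf p=0$ and $\xi\ne0$, it follows from $\mathbf V(\mathbf t')\succ0$.

Choose $\mathbf W$ with $\mathbf V(\mathbf t)/2\prec\mathbf W\prec\mathbf V(\mathbf t')$. Given the times, $Z\sim N(0,\mathbf V)$ under $H_0$. Restricting the times to a neighbourhood of $\mathbf t'$ shows that

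$$\int g(z)^2e^{-z^\top\mathbf W^{-1}z/2}\,dz\le C\,\mathbb E_0g(Z)^2.\tag{S13}$$

By the Schur complement criterion, $\widetilde{\mathbf G}=\mathbf G-\frac12\boldsymbol\Psi\mathbf W^{-1}\boldsymbol\Psi^\top$ is positive definite on a neighbourhood of $\mathbf t$. Take a finite smooth partition of unity on $[0,1]^N$ subordinate to these neighbourhoods.

For a member $\chi$ of the partition, with its matrix $\mathbf W$, consider the signed measure

$$B\mapsto\mathbb E_0\big[\chi(\mathbf T)a_1\eta(T_1)e^{Z^\top\mathbf W^{-1}Z/4}\,1_B(Z)\big].$$

Gaussian integration shows that its Fourier transform is $\mathrm iF_\eta$, with

$$\mathbf H=\widetilde{\mathbf G}^{-1},\qquad w=\chi\,(\det\mathbf G/\det\widetilde{\mathbf G})^{1/2}\prod_jf(t_j).$$

Integrate $g(z)e^{-z^\top\mathbf W^{-1}z/4}$ against this measure. Plancherel's theorem, Lemma S1 and (S13) give

$$|\mathbb E_0[\chi(\mathbf T)g(Z)a_1\eta(T_1)]|\le Ch^{b/2}\|\eta\|\{\mathbb E_0g(Z)^2\}^{1/2}.$$

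Sum over the partition and use (S12). $\square$

**Lemma S3.** *If $K<2N$, there is a $b_0>0$ such that $\mathbb E_0S_\eta^2\le Ch^{b_0}\|\eta\|^2$ for $\eta\perp\mathcal S_h$.*

**Proof.** We integrate by parts with a regularized Jacobian, a device familiar from Malliavin calculus (see, for example, Nourdin and Poly 2013).

Let $x$ consist of the first $K$ of the $2N-1$ coordinates $a_1,\dots,a_N,t_2,\dots,t_N$, and put $\mathbf J=\partial Z/\partial x$. Define the vector field

$$\mathcal X=\prod_{j\ge2}t_j(1-t_j)\ \Big\{(\det\mathbf J)\,\partial_{t_1}-\big(\operatorname{adj}(\mathbf J)\,\partial_{t_1}Z\big)^\top\nabla_x\Big\}.$$

Its coefficients are smooth in $\mathbf t$ and polynomial in $\mathbf a$, and $\mathcal XZ=0$. Put $\Delta=\mathcal Xt_1$.

The columns of $\mathbf J$ have the form $\psi(t_j)$ or $a_j\psi'(t_j)$, and the second form occurs only together with the first. By (S2), $|\Delta|$ is at least a constant times a finite product of powers of $|t_i-t_j|$, of $|a_j|$, and of $t_j(1-t_j)$ with $j\ge2$. Hölder's inequality therefore gives a $\vartheta\in(0,1)$ with

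$$\sup_u\mathbb E_0(a_1^2|\Delta|^{-\vartheta}\mid T_1=u)<\infty.$$

Let $\omega(u)=h^{-1}\int_0^u\eta$. It vanishes at the ends of every cell, and $\|\omega\|\le\|\eta\|$. For $0<\delta\le1$, put $W=a_1\Delta/(\Delta^2+\delta^2)$. Then

$$a_1\eta(t_1)=a_1\eta(t_1)\frac{\delta^2}{\Delta^2+\delta^2}+hW\,\mathcal X\{\omega(t_1)\}.$$

The first term has second moment at most $C\delta^\vartheta\|\eta\|^2$.

For the second term, let $\pi$ be the null density of $(\mathbf T,\mathbf a)$. Integration by parts has no boundary terms, and $\mathcal Xg(Z)=0$. Thus

$$\mathbb E_0[g(Z)W\mathcal X\omega]=-\mathbb E_0\big[g(Z)\,\omega(T_1)\,\pi^{-1}\operatorname{div}(\pi W\mathcal X)\big].$$

Here $|\pi^{-1}\operatorname{div}(\pi W\mathcal X)|\le C\delta^{-2}(1+|\mathbf a|)^C$. By (S12),

$$\mathbb E_0S_\eta^2\le C(\delta^\vartheta+h^2\delta^{-4})\|\eta\|^2.$$

Take $\delta=h^{1/4}$. $\square$

### S2.2 Matching lower bound

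**Lemma S4.** *Let $K\ge2$, $N\ge\binom K2+2$ and $b=b(K,N)$. In (S6) take $\mathbf H=\mathbf G^{-1}$ and $w=\prod_jf(t_j)$. If $\|\eta\|_{H^s}\le1$, then*

$$\|F_\eta\|_*\ge c\|\eta\|^{1+b/(2s)}.$$

**Proof.** We choose functions $P$ for which $F_\eta(P)$ is close to a local average of $\eta$ or of one of its first two derivatives. Steps 1–4 apply to every $\eta\in L^2$.

Extend $\eta$ by zero, and put $M_k\eta(u)=\int|\eta(u+kx)|e^{-|x|}dx$. Then $\|M_k\eta\|\le2\|\eta\|$. For matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, we have

$$|U(\mathbf H,\mathbf p)-U(\mathbf H',\mathbf p')|\le C\big(|\mathbf H-\mathbf H'|+|\mathbf p-\mathbf p'|\big)\big(e^{-c|\mathbf p|^2}+e^{-c|\mathbf p'|^2}\big).\tag{S14}$$

This follows from the mean value theorem when $|\mathbf p-\mathbf p'|\le1$, and is immediate otherwise.

*Step 1: functions that are small near one point.* Let $Q(x)=\sum_{i=0}^dy_ix^i$, with $y$ in a compact set on which $y_d\ne0$. For $u\in[0,1]$ and small $k$, choose $P$ so that $Q$ is the Taylor polynomial of degree $d$ of $x\mapsto P(u+kx)$ at zero.

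By (S1), $|\xi|\asymp k^{-d}$. Using (S1) again, with $u$ repeated $d$ times, gives $|P[u,\dots,u,v]|\ge ck^{-d}$ for every $v$. Hence, whenever $u+kx\in[0,1]$,

$$P(u+kx)=Q(x)+O(k|x|^K),\qquad |P(u+kx)|\ge c|x|^d-C.\tag{S15}$$

Substitute $t_j=u+kx_j$ in (S6). Write $\mathbf H_u=\mathbf H(u,\dots,u)$ and $\mathbf Q=(Q(x_j))_j$. By (S14) and (S15),

$$k^{-N}F_\eta(P)=\int\eta(u+kx)\kappa(x)\,dx+O\big\{(k+e^{-c\min(u,1-u)/k})M_k\eta(u)\big\},\tag{S16}$$

where

$$\kappa(x_1)=f(u)^N\int_{\mathbb R^{N-1}}U(\mathbf H_u,\mathbf Q)\,dx_2\cdots dx_N.$$

The exponential error comes from extending the integrals to $\mathbb R$.

The matrix $\mathbf H_u$ is invariant under permutations, and $\mathbf H_u\mathbf 1=\{\tau^2+N\Sigma(u,u)\}^{-1}\mathbf 1$. So, for some $c_u>0$,

$$\int\kappa=c_u\int\mathbf 1^\top\mathbf Q\,e^{-\mathbf Q^\top\mathbf H_u\mathbf Q/2}d\mathbf x=-\frac{f(u)^N}{N}\,\frac{\partial}{\partial y_0}\int e^{-\mathbf Q^\top\mathbf H_u\mathbf Q/2}d\mathbf x.\tag{S17}$$

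*Step 2: functions that are small near two points.* Let $K\ge4$ and $\varepsilon=k^{1/\ell}$. Take $u\in[0,2/3]$, $t\in[3/4,7/8]$ and $y=(y_0,\dots,y_{K-1})\in[1,2]^K$. Define $P$ by

$$P(u)=y_0,\qquad kP'(u)=y_1,\qquad \varepsilon^iP^{(i)}(t)/i!=y_{i+2}\quad(0\le i<\ell).$$

Let $R$ be the element of the span with $R(u)=0$, $R'(u)=1$ and a zero of order $\ell$ at $t$. By (S1), $|R(v)|\asymp|v-u||v-t|^\ell$, and $P-k^{-1}y_1R$ has coefficients of size $O(\varepsilon/k)$. Put

$$Q(x)=\sum_{i<\ell}y_{i+2}x^i+y_1R^{(\ell)}(t)x^\ell/\ell!.$$

Call $[0,0.7]$ the left part and $(0.7,1]$ the right part. For small $k$, Taylor's formula gives

$$\begin{aligned}P(u+kx)&=y_0+y_1x+O(kx^2),&|P(u+kx)|&\ge c|x|-C&&\text{on the left},\\ P(t+\varepsilon x)&=Q(x)+O\{\varepsilon(1+|x|)^{\ell+1}\},&|P(t+\varepsilon x)|&\ge c|x|^\ell-C&&\text{on the right}.\end{aligned}\tag{S18}$$

Define $P^+$ by replacing $y_0$ with $y_0+1$. It obeys the corresponding estimates with the same $Q$. Also $|(P^+-P)(t+\varepsilon x)|\le Ck|x|^\ell$, since $P^+-P$ has bounded coefficients and a zero of order $\ell$ at $t$.

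Split the integral for $F_\eta(P)-F_\eta(P^+)$ according to which times lie on the left. Rescale left times by $k$ about $u$, and right times by $\varepsilon$ about $t$. Write $\mathcal M=M_k\eta(u)+M_\varepsilon\eta(t)$, and use (S14) and (S18) in each case.

- *No time on the left.* The bound on $P^+-P$ gives $O(k\varepsilon^N\mathcal M)$.
- *At least two times on the left.* Each of the two integrals is $O(k^2\varepsilon^{N-2}\mathcal M)$. This is $O(k\varepsilon^N\mathcal M)$, because $k\le\varepsilon^2$.
- *Only $t_j$ on the left, with $j\ne1$.* Freeze $\mathbf H$ and $w$ at the centres, insert the polynomials in (S18), and extend $x_j$ to $\mathbb R$. The error is $O\{k\varepsilon^{N-1}(\varepsilon+e^{-cu/k})\mathcal M\}$. The resulting integral does not depend on $y_0$, by translation in $x_j$. The two main terms therefore cancel.
- *Only $t_1$ on the left.* Freeze and insert the polynomials in the same way, and extend all the integrals to $\mathbb R$. The error is $O(k\varepsilon^N\mathcal M)$, and the main term is given below.

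We obtain

$$\frac{F_\eta(P)-F_\eta(P^+)}{k\varepsilon^{N-1}}=\int\eta(u+kx)\kappa(x)\,dx+O\{(\varepsilon+e^{-cu/k})\mathcal M\}.\tag{S19}$$

Here $\kappa(x)=\theta'(y_0+1+y_1x)-\theta'(y_0+y_1x)$, where

$$\theta(p)=f(u)f(t)^{N-1}\int e^{-\mathbf q^\top\mathbf H(u,t,\dots,t)\mathbf q/2}\,dx_2\cdots dx_N,\qquad \mathbf q=(p,Q(x_2),\dots,Q(x_N))^\top.$$

Thus $\kappa$ is the second derivative of the positive, rapidly decreasing function $y_1^{-2}\int_0^1\theta(y_0+z+y_1x)\,dz$.

*Step 3: averaging.* Use Step 1 when $K\le3$ and Step 2 when $K\ge4$, always with $y\in[1,2]^K$. In each case the first nonzero moment of $\kappa$ is positive. Its order $q$ is as follows.

- For $K=2$, $q=1$, because $-\kappa$ is the derivative of a positive, rapidly decreasing function.
- For $K=3$, $q=0$, by (S17) and $Q\ge0$.
- For $K\ge4$, $q=2$.

Average $\kappa$ over $y$, and also over $t$ if $K\ge4$. After normalization we get kernels $\kappa_u$, smooth in $u$, such that

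$$\int x^i\kappa_u=0\quad(i<q),\qquad\int x^q\kappa_u=q!,\qquad|\kappa_u(x)|+|\partial_u\kappa_u(x)|\le Ce^{-cx^2}.$$

Put $\mathcal K_k\eta(u)=\int\eta(u+kx)\kappa_u(x)\,dx$.

For $K\le3$, the map $y\mapsto P$ has Jacobian of order $k^{-\binom K2}$. By (S15), a given $P$ arises from a set of $u$ of measure at most $Ck$. Hence the square of the left side of (S16) has integral over $(u,y)$ at most

$$Ck^{1+\binom K2-2N}\|F_\eta\|_*^2=Ck^{-b}\|F_\eta\|_*^2.$$

For $K\ge4$, the Jacobian is of order $k^{-1}\varepsilon^{-\binom\ell2}$. By (S18), a given $P$, or a given $P^+$, arises from a set of $(u,t)$ of measure at most $Ck\varepsilon$. By (S10), the square of the left side of (S19) has integral over $(u,t,y)$ at most

$$C\varepsilon^{\binom\ell2+3-2N}\|F_\eta\|_*^2=Ck^{-b}\|F_\eta\|_*^2.$$

In all cases, for $0<\delta\le1$,

$$\|\mathcal K_k\eta\|_{L^2(k/\delta,\,2/3)}\le Ck^{-b/2}\|F_\eta\|_*+C(k^{1/K}+e^{-c/\delta})\|\eta\|.\tag{S20}$$

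*Step 4: $F_\eta\equiv0$ implies $\eta=0$.* Let $K\ge3$, and let $u\in(0,1)$ be a Lebesgue point of $\eta$. Use Step 1 with $Q(x)=y_0+x^d$. The last integral in (S17) is positive, and it tends to zero as $y_0\to\infty$ because $d\ge2$. So $\int\kappa\ne0$ for some $y_0$. Letting $k\to0$ in (S16) gives $\eta(u)=0$.

Let $K=2$, so that $\kappa_u$ is defined for all $u\in[0,1]$. Take $\omega\in C_c^\infty(0,1)$. For small $k$, (S16) gives $|\mathcal K_k\eta|\le CkM_k\eta$ on the support of $\omega$, with $C$ independent of $\omega$. The moment conditions on $\kappa_u$ give

$$k^{-1}\int\omega\,\mathcal K_k\eta=k^{-1}\iint\eta(v)\,\omega(v-kx)\kappa_{v-kx}(x)\,dx\,dv\longrightarrow-\int\eta\,\omega'.$$

Therefore $|\int\eta\omega'|\le C\int|\eta||\omega|$. It follows that $\eta$ is absolutely continuous on $[0,1]$ and $|\eta'|\le C|\eta|$.

Repeat the substitution of Step 1 with $u=0$ and $Q(x)=x$, so that all $x_j\ge0$. By the symmetry used in (S17), $k^{-N}F_\eta(P)$ tends to a positive multiple of $\eta(0)$. Thus $\eta(0)=0$, and Gronwall's inequality gives $\eta=0$.

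*Step 5: summation over scales.* Choose $\varphi\in C_c^\infty(1,2)$ with $\int\varphi=1$ and $\int x^i\varphi=0$ for $1\le i\le s$. For small $h$, put

$$\eta_h(u)=\int\eta(u+hx)\varphi(x)\,dx,\qquad 0\le u\le1/2.$$

Write $\|\cdot\|_-$ for the norm of $L^2(0,1/2)$. Taylor's formula gives $\|\eta-\eta_h\|_-\le Ch^s$.

The moments of orders zero and one of $\varphi(x)-\frac12\varphi(x/2)$ vanish. This function therefore equals $(-1)^q\omega^{(q)}$ for some $\omega\in C_c^\infty(1,4)$. For $0<\delta\le1$,

$$\int\omega(z-\delta x)\kappa_u(x)\,dx=(-\delta)^q\omega^{(q)}(z)+O(\delta^{q+1}e^{-|z|}).$$

Combining this with the bound on $\partial_u\kappa_u$ gives

$$\eta_h(u)-\eta_{2h}(u)=\delta^{-q}\int\omega(z)\,\mathcal K_{\delta h}\eta(u+hz)\,dz+O\{(\delta+h\delta^{-q})M_h\eta(u)\}.$$

Here $h\le u+hz\le2/3$. By (S20) and $q\le2$,

$$\|\eta_h-\eta_{2h}\|_-\le C\delta^{-2-b/2}h^{-b/2}\|F_\eta\|_*+C(\delta+\delta^{-2}h^{1/K})\|\eta\|.$$

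Sum this over dyadic $h$ with $h_*\le h<h_0$, taking

$$\delta=\max\{h^{1/(3K)},\ \delta_0(h_*/h)^{1/4}\}.$$

The second terms add up to at most $C(h_0^{1/(3K)}+\delta_0)\|\eta\|$. Fix $h_0$ and $\delta_0$ so that this is at most $\|\eta\|/8$. Since $b\ge4$, we have $(2+b/2)/4<b/2$. The first terms are thus bounded by a geometric series with sum at most $Ch_*^{-b/2}\|F_\eta\|_*$.

For the coarsest term we claim that $\|\eta_{h_0}\|_-\le\|\eta\|/8+C\|F_\eta\|_*$ on $L^2$. Otherwise there are unit vectors $\eta_j$ with $\|F_{\eta_j}\|_*\to0$ and $\|(\eta_j)_{h_0}\|_-\ge1/8$. Pass to a subsequence with a weak limit $\eta_\infty$. Then $F_{\eta_j}\to F_{\eta_\infty}$ pointwise. Fatou's lemma and continuity in $P$ give $F_{\eta_\infty}\equiv0$, so $\eta_\infty=0$ by Step 4. This contradicts the compactness of $\eta\mapsto\eta_{h_0}$.

The same argument applies on $(1/2,1)$ after reversing time. Adding the two halves and absorbing $\|\eta\|/2$ gives

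$$\|\eta\|\le Ch_*^s+Ch_*^{-b/2}\|F_\eta\|_*.$$

Choose a dyadic $h_*$ for which $h_*^s$ is comparable to a sufficiently small multiple of $\|\eta\|$. $\square$

## S3 Proofs of the main results

### S3.1 Proof of Proposition 1

Given the times, the covariance of the score vector does not depend on $\eta$. Its mean is $\sum_j\mathbf w_j(\mathbf T)\eta(T_j)$, where $\mathbf w_j$ is the $j$th column of $\operatorname{diag}(\lambda_1,\dots,\lambda_K)\boldsymbol\Psi^\top\mathbf G^{-1}$. The scores of group 2 have mean zero. So both expressions on the left of $\asymp$ in (2) equal

$$\mathbb E\Big|\sum_j\mathbf w_j(\mathbf T)\eta(T_j)\Big|^2,$$

which is at most $C\|\eta\|^2$.

For the lower bound, condition on $N=m$. By (A2), $\psi(u)\ne0$, so

$$\mathbf w_j(u,\dots,u)=\frac{\operatorname{diag}(\lambda_1,\dots,\lambda_K)\psi(u)}{\tau^2+m\Sigma(u,u)}\ne0.\tag{S21}$$

Expanding the square gives the quadratic form of a nonnegative self-adjoint operator $\mathcal A+\mathcal C$. Here $\mathcal C$ has a continuous kernel, and $\mathcal A$ is multiplication by $mf(u)\mathbb E(|\mathbf w_1|^2\mid T_1=u)$. This multiplier is continuous, and it is positive by (S21).

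If $(\mathcal A+\mathcal C)\eta=0$, then $\eta=-\mathcal A^{-1}\mathcal C\eta$ is continuous. Hence $\sum_j\mathbf w_j(\mathbf t)\eta(t_j)=0$ for every $\mathbf t$, and (S21) gives $\eta=0$. By the Fredholm alternative, $\mathcal A+\mathcal C$ is invertible. This proves (2).

The ball $\|\eta\|_{H^s}\le1$ is uniformly bounded, so the scores have uniformly bounded fourth moments. The test statistic has bounded variance, mean zero under $H_0$, and mean at least $c\sqrt n\rho^2$ on $\Theta_s(\rho)$. Chebyshev's inequality gives the level and the power. $\square$

### S3.2 Lower bounds in Theorems 2 and 3

Suppose that, for some finite $b\ge0$, we have $\mathbb E_0S_\eta^2\le Ch^b\|\eta\|^2$ whenever $\eta\perp\mathcal S_h$ and $h$ is small. We show that

$$n_K(\rho)\ge c\rho^{-\min\{4,\ 2+(2b+1)/(2s)\}}.\tag{S22}$$

Choose $\varphi\in C_c^\infty(0,1)$ of unit norm and orthogonal to all polynomials of degree less than $r$. Put $\varphi_j(t)=\rho\varphi(t/h-j)$ for $0\le j<1/h$. For independent uniform signs $\sigma_j$, let $\eta_\sigma=\sum_j\sigma_j\varphi_j$. Then $\|\eta_\sigma\|=\rho$, $\|\eta_\sigma\|_\infty\le C\rho$ and $\|\eta_\sigma\|_{H^s}\le C\rho h^{-s}$. A suitable $h\asymp\rho^{1/s}$ puts every $\eta_\sigma$ in $\Theta_s(\rho)$.

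When $\|\eta\|_\infty\le C\rho$, the likelihood ratio of the raw data of one subject of group 1 is

$$L_\eta=\exp\big(\mathbf a^\top\boldsymbol\eta-\tfrac12\boldsymbol\eta^\top\mathbf G^{-1}\boldsymbol\eta\big)=1+\mathbf a^\top\boldsymbol\eta+R_{\rm even}+R_{\rm odd}.$$

The remainders are even and odd in $\mathbf a$, respectively. Under $H_0$ they have mean zero, and their $L^2$ norms are $O(\rho^2)$ and $O(\rho^3)$.

The likelihood ratio of $(N,Z)$ is $\bar L_\eta=\mathbb E_0(L_\eta\mid N,Z)$. The map $\mathbf a\mapsto-\mathbf a$ preserves the null law and changes the sign of $Z$. Conditional expectation therefore preserves parity, and even and odd terms remain orthogonal. For two such functions $\eta$ and $\tilde\eta$, this gives

$$\mathbb E_0\bar L_\eta\bar L_{\tilde\eta}=1+\mathbb E_0S_\eta S_{\tilde\eta}+O(\rho^4).\tag{S23}$$

Let $\mathbf B=(\mathbb E_0S_{\varphi_i}S_{\varphi_j})_{i,j}$. By hypothesis $0\preceq\mathbf B\preceq C\rho^2h^{1+b}\mathbf I$, so $\operatorname{tr}\mathbf B^2\le C\rho^4h^{1+2b}$.

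The law of group 2 does not depend on $\eta$. Let $\chi^2$ be the chi-squared divergence of the mixture over $\sigma$ from the null law, and let $\sigma'$ be an independent copy of $\sigma$. If $n^2\operatorname{tr}\mathbf B^2\le1/2$, then

$$1+\chi^2\le e^{Cn\rho^4}\,\mathbb E\,e^{n\sigma^\top\mathbf B\sigma'}\le e^{Cn\rho^4}\det(\mathbf I-n^2\mathbf B^2)^{-1/2}\le\exp(Cn\rho^4+Cn^2\rho^4h^{1+2b}).$$

The middle inequality replaces the signs by standard normal variables, using $\cosh x\le e^{x^2/2}$.

If $n$ is less than the right side of (S22), with $c$ small, then $\sqrt{\chi^2}<\gamma-\alpha$. The average power of any test of level $\alpha$ is at most $\alpha+\sqrt{\chi^2}<\gamma$. This proves (S22).

It remains to verify the hypothesis. Subjects with $N=0$ contribute nothing, and we average over the finitely many values $N\ge m$.

- For Theorem 2 with $K\ge2$, use Lemma S2 with $r$ large, and note that $b(K,N)\ge b(K,m)$.
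- For Theorem 2 with $K=1$, use Lemma S2 with $b=2s$ and $r>s$.
- For Theorem 3(ii), Lemma S3 supplies some $b>0$. The exponent in (S22) then exceeds $2+1/(2s)$.

Without conditioning on $(N,Z)$, the same proof applies with $b=0$. It gives $n_{\rm raw}(\rho)\ge c\rho^{-2-1/(2s)}$. $\square$

In the example of Section 4.1, $\mathbf a$ is independent of the times given $N$ under $H_0$, and $Z=\sum_ja_j$. Thus $S_\eta=Z\int\eta f=0$. Applying (S23) to the single alternative gives $1+\chi^2\le\exp(Cn^{1-2\varrho})\to1$, which proves the claim made there.

### S3.3 Upper bounds in Theorems 2 and 3

We use a standard quadratic test. Let $X_1,\dots,X_n$ be independent and identically distributed vectors of dimension at most $M$, with mean $\boldsymbol\theta$ and covariance at most $C\mathbf I$. The statistic

$$\frac1{n(n-1)}\sum_{i\ne j}X_i^\top X_j$$

has mean $|\boldsymbol\theta|^2$ and variance at most $C(|\boldsymbol\theta|^2/n+M/n^2)$. By Chebyshev's inequality, it tests $\boldsymbol\theta=0$ with any prescribed level and power once

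$$|\boldsymbol\theta|^2\ge C\sqrt M/n.\tag{S24}$$

**Theorem 2.** If $(2b+1)/(2s)\ge2$, Proposition 1 gives the upper bound. Otherwise $K\ge2$ and $b<2s$.

Condition on $N=m$, and define $F_\eta$ as in Lemma S4. Given the times, $Z$ is normal with covariance $\mathbf V$, and $(\det\mathbf V)^{-1/2}\le C\Gamma(\mathbf T)$. By (S7), its density $p_\eta$ is bounded uniformly in $\eta$. Its characteristic function is

$$\widehat p_\eta(P)=\mathbb E\exp\big(\mathrm i\,\mathbf P^\top\mathbf G^{-1}\boldsymbol\eta-\tfrac12\mathbf P^\top\mathbf G^{-1}\mathbf P\big)=\widehat p_0(P)+\mathrm imF_\eta(P)+R_\eta(P),$$

where $|R_\eta(P)|\le C\,\mathbb E(|\boldsymbol\eta|^2e^{-c|\mathbf P|^2})$. Minkowski's inequality and (S7) give

$$\|R_\eta\|_*\le C\,\mathbb E\{|\boldsymbol\eta|^2\Gamma(\mathbf T)^{1/2}\}\le C\|\eta\|^2,$$

and in the same way $\|F_\eta\|_*\le C\|\eta\|$.

Let $\dot p_\eta$ be the real function in $L^2(\mathbb R^K)$ whose Fourier transform is $\mathrm imF_\eta$. Let $\mathbf g$ be a vector of orthonormal functions spanning $\{\dot p_\varphi:\varphi\in\mathcal S_h\}$. It has at most $r/h$ entries. For each subject of group 1, form

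$$X=1\{N=m\}\Big\{\mathbf g(Z)-\int\mathbf g\,p_0\Big\}.$$

The bound on $p_\eta$ gives $\operatorname{Cov}(X)\preceq C\mathbf I$. The mean $\boldsymbol\theta$ is zero under $H_0$. In general, $|\boldsymbol\theta|/\mathbb P(N=m)$ is the norm of the projection of $p_\eta-p_0$ on the span of $\mathbf g$.

The distance from $\dot p_\eta$ to that span is at most $C\|F_{\eta-\Pi_h\eta}\|_*$. By Lemma S1 this is at most $Ch^{s+b/2}$. Lemma S4 now gives

$$|\boldsymbol\theta|\ge c\|\eta\|^{1+b/(2s)}-Ch^{s+b/2}-C\|\eta\|^2.$$

Take $h^s$ comparable to a sufficiently small multiple of $\rho$. Since $b<2s$, there is a constant $c_1>0$ such that $|\boldsymbol\theta|\ge c\rho^{1+b/(2s)}$ whenever $\rho\le\|\eta\|\le c_1$. For these alternatives, (S24) holds when

$$n\ge Ch^{-1/2}\rho^{-2-b/s}\asymp\rho^{-2-(2b+1)/(2s)}.$$

Alternatives with $\|\eta\|>c_1$ are detected by Proposition 1 once $n$ exceeds a constant. Run both tests at level $\alpha/2$, and reject if either rejects. Together with Section S3.2, this proves Theorem 2. $\square$

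**Theorem 3.** Let $\mathbf e$ be an orthonormal basis of $\mathcal S_h$, written as a vector. For each subject of group 1, form

$$X=1\{N=m\}\sum_{j=1}^m\{Y_j-\mu_0(T_j)\}\,\mathbf e(T_j)/f(T_j).$$

Then $\operatorname{Cov}(X)\preceq C\mathbf I$, and

$$|\boldsymbol\theta|=m\,\mathbb P(N=m)\,\|\Pi_h\eta\|\ge c(\rho-Ch^s)$$

on $\Theta_s(\rho)$. Choosing $h$ as before, (S24) gives $n_{\rm raw}(\rho)\le C\rho^{-2-1/(2s)}$. With Section S3.2, this proves the order of $n_{\rm raw}$ and part (ii).

Now let $K\ge2m$. If two signed measures with $m$ atoms give the same value of $Z=\sum_ja_j\psi(T_j)$, their difference has at most $K$ atoms and annihilates $\psi_1,\dots,\psi_K$. By (S2) the difference is zero.

Almost surely the times are distinct and every $a_j$ is nonzero. On the event $N=m$, the vector $Z$ therefore determines the pairs $(T_j,a_j)$ up to order. It then also determines the responses, through $\mathbf Y-\boldsymbol\mu_0=\mathbf G\mathbf a$. The test just constructed is thus score-based. Since $n_K(\rho)\ge n_{\rm raw}(\rho)$, part (i) follows. $\square$
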